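\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short proof of consistency for the categorical approximate likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The categorical approximate likelihood (CAL) is a tractable substitute for the likelihood of a partially observed individual-based epidemic model. The main theorem of Rimella, Whiteley, Jewell, Fearnhead and Whitehouse states that its maximizer is strongly consistent as the population grows. We give a self-contained proof from three short lemmas. Each individual's filter is treated as a continuous function of that individual's whole observation path, so one law of large numbers for paths replaces the error analysis of the filtering recursion. The original proof uses two regularity properties that do not follow from its listed assumptions. We state them, one in weakened form, and show by counterexamples that the theorem fails if either is omitted. No other hypothesis is added. We also determine exactly the set to which the estimator converges.
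\end{abstract}

\section{Introduction}

In an individual-based epidemic model every member of the population has its own covariates and its own hidden disease state. Transmission couples these states, so the exact likelihood is a sum over exponentially many configurations. \citet{RWJFW}, henceforth RWJFW, avoid this sum by running one small filter per individual and letting the filters interact through population averages. The result is the CAL. Their Theorem 1 states that, for data from the exact model, the maximum CAL estimator converges almost surely to a set of parameters equivalent to the true one.

Their proof takes more than twenty auxiliary results. It propagates moment bounds through the prediction and correction steps, for the algorithm and for several limiting versions of it. For consistency, however, all one needs to know about the filter is that it is bounded, continuous, and a conditional expectation.

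This paper makes three contributions. \textbf{(1)} We give a short proof of the theorem. The only quantitative probability estimate it uses is Hoeffding's inequality, and it uses no result of RWJFW. \textbf{(2)} We show that the theorem is false under the five assumptions of RWJFW as printed. Their proof also takes the interaction kernel to be continuous in the parameter, and the non-zero model probabilities to be bounded away from zero. We assume the first property and a weaker form of the second. \textbf{(3)} We show that the limit set consists precisely of the parameters that give the true law to one individual's observations in an infinite population.

The rest of this section contains an example and a discussion of earlier work. Sections \ref{sec:model} and \ref{sec:CAL} recall the model and the algorithm. Section \ref{sec:theory} states Theorem \ref{thm:main} and outlines the argument, and Section \ref{sec:discussion} discusses its scope. The complete proof is in Appendix \ref{app:proof} and the counterexamples are in Appendix \ref{app:counter}.

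\subsection{Motivating example}\label{sec:example}

Suppose that each individual is infected with probability $\theta$ and never changes state. At each step an infected individual is reported with probability $1/2$, and a susceptible one is never reported. Generate data with $\theta^\star=1/3$ and run the filter with $\theta=1/2$.

After two steps about a quarter of a large population has been reported at least once. The filter gives these individuals infection probability $1$, and gives the others $1/5$. The average filter therefore tends to $2/5$. No recursion is needed to see this: we have averaged a fixed function of the observation path. If one instead averages after each step and uses the average as the next prior, one gets $4/9$ and then $17/42\neq 2/5$. So the object to study is the empirical distribution of whole paths.

\subsection{Related work}

The model, the algorithm, the saturated process and the contrast function are due to RWJFW. Their analysis extends that of \citet{WWR} for Poisson approximate likelihoods, and we know of no other proof of their theorem. The identity in Section \ref{sec:pathwise} is a pathwise form of their observation that the CAL is the exact likelihood of an approximate model.

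Our tools are classical. Induction on time is the usual route to discrete-time mean-field limits; see \citet{LMM} and, for heterogeneous interactions, \citet[Theorem 2]{CK}. RWJFW also use it for paths in their Section C.4, and Lemma \ref{lem:LLN} is a version of that argument. Lemma \ref{lem:plugin} adapts the finite covering proof of the uniform law of large numbers \citep{Jennrich} and the standard treatment of estimated nuisance parameters \citep{NM}. The last step follows the approach of \citet{Wald}. What is new is the reduction of the CAL theorem to these tools.

\section{Individual-based compartmental model}\label{sec:model}

\subsection{Notation}

Let $[N]\coloneqq\{1,\dots,N\}$ and $x_{s:t}\coloneqq(x_s,\dots,x_t)$. States are standard basis vectors, and $\Cat(\cdot|\pi)$ picks the $i$-th of them with probability $\pi^{(i)}$. The symbol $\odot$ is the entrywise product, $|\cdot|$ is the $\ell^1$ norm, and $a\vee b\coloneqq\max(a,b)$. The horizon $T\geq1$ is fixed and limits are as $N\to\infty$.

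\subsection{Model}

Individual $n\in[N]$ has a covariate $\bw_n\in\mathbb{W}$, hidden states $\bx_{n,0:T}$ with $M$ possible values each, and observations $\by_n\coloneqq\by_{n,1:T}$ with $M+1$ possible values each. For $\theta\in\Theta$ the model specifies an initial probability vector $p_0(w,\theta)$, transition matrices $K_\eta(w,\theta)$ for $\eta\in[0,C]$, an emission matrix $G(w,\theta)$, and an interaction kernel $d(v,w,\theta)$. The data are generated with $\theta^\star\in\Theta$.

\paragraph{Latent dynamics.} Given the covariates, the $\bx_{n,0}$ are independent with laws $\Cat(\cdot|p_0(\bw_n,\theta^\star))$. Given everything up to time $t$, individuals move independently, the $n$-th according to $K_{\eta^N_t(\bw_n)}(\bw_n,\theta^\star)$, where
\begin{equation}\label{eq:true}
\eta^N_t(v)\coloneqq\frac1N\sum_{k\in[N]}d(v,\bw_k,\theta^\star)^\top\bx_{k,t}.
\end{equation}

\paragraph{Observations.} Given all covariates and hidden states, the $\by_{n,t}$ are independent with laws $\Cat(\cdot|G(\bw_n,\theta^\star)^\top\bx_{n,t})$.

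\medskip
States and observations depend on $N$, which we suppress. Populations of all sizes are defined on one probability space and share the covariate sequence. Nothing else is assumed about their joint law.

\section{CAL: Categorical Approximate Likelihood}\label{sec:CAL}

\subsection{Approximate filtering algorithm}

For a candidate $\theta$, put $\bpi_{n,0}\coloneqq p_0(\bw_n,\theta)$ and compute, for $t\in[T]$,
\begin{equation}\label{eq:alg}
\begin{aligned}
\widetilde\eta^N_{t-1}(v,\theta)&\coloneqq\frac1N\sum_{k\in[N]}d(v,\bw_k,\theta)^\top\bpi_{k,t-1},
&\bpi_{n,t|t-1}&\coloneqq K_{\widetilde\eta^N_{t-1}(\bw_n,\theta)}(\bw_n,\theta)^\top\bpi_{n,t-1},\\
\bmu_{n,t}&\coloneqq G(\bw_n,\theta)^\top\bpi_{n,t|t-1},
&\bpi_{n,t}&\coloneqq\frac{\bpi_{n,t|t-1}\odot [G(\bw_n,\theta)\by_{n,t}]}{\by_{n,t}^\top\bmu_{n,t}},
\end{aligned}
\end{equation}
with $0/0\coloneqq0$ throughout. The log-CAL is $\ell^N_{1:T}(\theta)\coloneqq\sum_{t\in[T]}\sum_{n\in[N]}\log(\by_{n,t}^\top\bmu_{n,t})$.

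\subsection{CAL as a function of observation paths}\label{sec:pathwise}

Prescribe the interaction values $h=h_{0:T-1}\in[0,C]^T$ felt by one individual. That individual is then an ordinary hidden Markov model (HMM), with law
\begin{equation}\label{eq:q}
q_{\theta,h}(x_{0:T},y_{1:T}|w)\coloneqq x_0^\top p_0(w,\theta)\prod_{t=1}^T\big[x_{t-1}^\top K_{h_{t-1}}(w,\theta)x_t\big]\big[x_t^\top G(w,\theta)y_t\big].
\end{equation}
We use the same symbol for its marginals. For $y=y_{1:T}$ its filter is
\[
F_t(w,y,\theta,h)\coloneqq\frac{\sum_{x_t}x_t\,q_{\theta,h}(x_t,y_{1:t}|w)}{q_{\theta,h}(y_{1:t}|w)},\qquad\text{so that } F_0=p_0(w,\theta).
\]
Both $F_t$ and $q_{\theta,h}(y_{1:t}|w)$ depend on $h$ only through $h_{0:t-1}$.

For each $n$, recursion \eqref{eq:alg} is the forward algorithm of this HMM at $h=\widetilde\eta^N(\bw_n,\theta)$. The forward algorithm is an algebraic identity valid for every $h$, so it does not matter that this $h$ depends on the data. Hence
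\begin{align}
\widetilde\eta^N_t(v,\theta)&=\frac1N\sum_{k\in[N]}d(v,\bw_k,\theta)^\top F_t\big(\bw_k,\by_k,\theta,\widetilde\eta^N_{0:t-1}(\bw_k,\theta)\big),\label{eq:field}\\
\ell^N_{1:T}(\theta)&=\sum_{k\in[N]}\log q_{\theta,\widetilde\eta^N(\bw_k,\theta)}(\by_k|\bw_k).\label{eq:loglik}
\end{align}
The proof uses the algorithm only through these two formulae.

\section{Consistency of the maximum CAL estimator}\label{sec:theory}

\subsection{Definitions and assumptions}

Assumptions \ref{a:cont}--\ref{a:lip} are those of RWJFW, with their numbering. Assumption \ref{a:implicit} records what their proof uses in addition, and Appendix \ref{app:counter} shows that neither part can be omitted.

Part (a) underlies their Section C.5, where the contrast is taken to be a composition of continuous functions of $\theta$, although it involves $d$. Part (b) weakens the claim in their Section C.1.3 that the non-zero entries of $p_0$, $K$ and $G$ have a positive minimum over all $w,\theta,\eta$. That claim can fail when supports vary with $w$. If supports do not vary with $w$, as their informal description of Assumption \ref{a:supp} suggests, then (b) holds automatically with a constant $m$, by compactness.

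\begin{assumption}\label{a:cont}
$\Theta$ and $\mathbb{W}$ are compact Euclidean sets, and $p_0$, $K_\eta$, $G$ are continuous in $(w,\theta)$.
\end{assumption}

\begin{assumption}\label{a:iid}
The sequence $(\bw_n)_{n\geq1}$ is i.i.d.\ with law $\Gamma$.
\end{assumption}

\begin{assumption}\label{a:supp}
For each $w$, the positions of the zeros in $p_0(w,\theta)$, $K_\eta(w,\theta)$ and $G(w,\theta)$ do not depend on $(\theta,\eta)\in\Theta\times[0,C]$.
\end{assumption}

\begin{assumption}\label{a:d}
The interaction has the form in \eqref{eq:true} and \eqref{eq:alg}, where $d$ takes values in $[0,C]^M$ and is measurable in the covariates.
\end{assumption}

\begin{assumption}\label{a:lip}
There is $L<\infty$ such that, for all $w,\theta$, each row of $K_\eta(w,\theta)$ is $L$-Lipschitz in $\eta$ for the $\ell^1$ norm.
\end{assumption}

\begin{assumption}\label{a:implicit}
\textup{(a)} For all $v,w$, the map $\theta\mapsto d(v,w,\theta)$ is continuous.
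\textup{(b)} There is a measurable $m:\mathbb{W}\to(0,1]$ with $\int|\log m|\,d\Gamma<\infty$ such that, for all $w,\eta$, the non-zero entries of $p_0(w,\theta^\star)$, $K_\eta(w,\theta^\star)$ and $G(w,\theta^\star)$ are at least $m(w)$.
\end{assumption}

\subsection{Main consistency theorem and outline of the proof}

\paragraph{Saturated process and saturated CAL.} The interaction in an infinite population with parameter $\theta$ is defined by $\lambda_0\coloneqq p_0$ and
\[
\eta^\infty_t(v,\theta)\coloneqq\int d(v,w,\theta)^\top\lambda_t(w,\theta)\,\Gamma(dw),\qquad
\lambda_{t+1}(w,\theta)\coloneqq K_{\eta^\infty_t(w,\theta)}(w,\theta)^\top\lambda_t(w,\theta).
\]
Put $q^\infty_\theta(\cdot|w)\coloneqq q_{\theta,\eta^\infty(w,\theta)}(\cdot|w)$. Under this law $x_t$ has mean $\lambda_t(w,\theta)$. The \emph{saturated process} $\bz^\infty=(\bw^\infty,\bx^\infty,\by^\infty)$ has law $\Gamma(dw)\,q^\infty_{\theta^\star}(x,y|w)$. Replacing the average in \eqref{eq:field} by an expectation defines, recursively in $t$,
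\begin{equation}\label{eq:limitfield}
\bar\eta_t(v,\theta)\coloneqq\E\Big[d(v,\bw^\infty,\theta)^\top F_t\big(\bw^\infty,\by^\infty,\theta,\bar\eta_{0:t-1}(\bw^\infty,\theta)\big)\Big].
\end{equation}
The \emph{saturated CAL} is $\bar q_\theta(\cdot|w)\coloneqq q_{\theta,\bar\eta(w,\theta)}(\cdot|w)$.

\paragraph{Contrast function and set of maximizers.} Let $\bmu^\infty_t(\bw^\infty,\theta)$ be the probability vector of $y_t$ given $y_{1:t-1}=\by^\infty_{1:t-1}$ under $\bar q_\theta(\cdot|\bw^\infty)$. Following RWJFW, set
\[
\mathcal{C}_T(\theta,\theta^\star)\coloneqq-\sum_{t=1}^T\E\Big\{\mathbf{KL}\big[\Cat(\cdot|\bmu^\infty_t(\bw^\infty,\theta^\star))\,\big\|\,\Cat(\cdot|\bmu^\infty_t(\bw^\infty,\theta))\big]\Big\},
\qquad\Theta^\star\coloneqq\argmax_{\theta\in\Theta}\mathcal{C}_T(\theta,\theta^\star).
\]
The main text of RWJFW introduces $\bar\eta$ as the limit of $\widetilde\eta^N$, and we show that \eqref{eq:limitfield} is this limit. Their Section C.3 gives a formula that averages after every step, which by Section \ref{sec:example} can be a different function. Proposition \ref{prop:ident} shows that both choices give the same $\Theta^\star$, so the theorem holds with either.

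\paragraph{Convergence of the estimator and identifiability.} Lemma \ref{lem:LLN} shows that averages over individuals' paths converge to expectations under the saturated process. Lemma \ref{lem:plugin} makes this uniform in $\theta$ and allows convergent interaction values to be plugged in. Applying it $T$ times to \eqref{eq:field} and once to \eqref{eq:loglik} gives the limit of the objective. Lemma \ref{lem:tower}, which is the tower property, identifies that limit with the contrast up to a constant.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:cont}--\ref{a:implicit}, almost surely every sequence $\hat\theta_N\in\argmax_{\theta\in\Theta}\ell^N_{1:T}(\theta)$ satisfies $\operatorname{dist}(\hat\theta_N,\Theta^\star)\to0$.
\end{theorem}

By Proposition \ref{prop:ident}, $\theta\in\Theta^\star$ if and only if $q^\infty_\theta(\cdot|w)$ and $q^\infty_{\theta^\star}(\cdot|w)$ give the same law to $y_{1:T}$ for $\Gamma$-almost every $w$. In particular $\theta^\star\in\Theta^\star$.

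\section{Discussion, limitations and future work}\label{sec:discussion}

The proof is short because it never estimates the error of a Bayes update. It therefore needs no lower bounds on filtering probabilities, no intermediate filtering algorithms and no auxiliary independent population. It also needs no separate equicontinuity argument. RWJFW deduce equicontinuity from pointwise convergence, with a threshold in $N$ that depends on the parameter values being compared. Here uniformity in $\theta$ is part of Lemma \ref{lem:plugin}.

The argument is qualitative. It does not give the $N^{-1/2}$ moment bounds that RWJFW state as intermediate steps, and the horizon must be fixed. Rates and asymptotic normality would require smoothness in $\theta$, and \eqref{eq:field}--\eqref{eq:loglik} seem a natural starting point for them.

\appendix

\section{Proof of consistency}\label{app:proof}

Assumptions \ref{a:cont}--\ref{a:implicit} hold throughout this appendix.

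\subsection{Preliminaries}

Write $z=(w,x_{0:T},y_{1:T})$ for a covariate together with a path, and $\bz_k$ for that of individual $k$. For functions $f(v,z,\theta)$ and $g(v,\theta)$, where $v\in\mathbb{W}$ and any argument may be absent, define
\[
P_Nf(v,\theta)\coloneqq\frac1N\sum_{k\in[N]}f(v,\bz_k,\theta),\quad
Pf(v,\theta)\coloneqq\E f(v,\bz^\infty,\theta),\quad
\norm{g}_N\coloneqq\frac1N\sum_{n\in[N]}\sup_{\theta\in\Theta}|g(\bw_n,\theta)|.
\]

Call a function \emph{regular} if it is bounded, jointly continuous in $(\theta,h)$, and measurable in its other arguments. By Assumptions \ref{a:cont} and \ref{a:lip}, $K_\eta(w,\theta)$ is jointly continuous, so $q$ is regular. By Assumption \ref{a:supp}, for fixed $(w,y)$ the denominator of $F_t$ vanishes for all $(\theta,h)$ or for none. Since $|F_t|\leq1$, it follows that $F_t$ is regular. By Assumption \ref{a:implicit}(a) so is $d^\top F_t$. Induction and dominated convergence in \eqref{eq:limitfield} then show that $\bar\eta$ is regular, with values in $[0,C]^T$.

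Almost surely the path of individual $k$ uses only steps of positive probability. By Assumption \ref{a:supp}, the $2T+1$ factors in \eqref{eq:q} along this path are then positive for every $(\theta,h)$. Thus the log-CAL is finite, and Assumption \ref{a:implicit}(b) gives
\begin{equation}\label{eq:lower}
q_{\theta^\star,h}(\by_k|\bw_k)\geq m(\bw_k)^{2T+1}\qquad\text{for all }h.
\end{equation}

\subsection{Averages of the data-generating process}

\begin{lemma}\label{lem:LLN}
For every bounded measurable $f(v,z)$, $\norm{(P_N-P)f}_N\to0$ almost surely.
\end{lemma}

\begin{proof}
We may assume $|f|\leq1$. By \citet{Hoeffding}, an average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $\delta$ with probability at most $2e^{-N\delta^2/2}$. This bound is still summable in $N$ after a union bound over $n\in[N]$. So whenever the terms of $P_Nf(\bw_n)$ are conditionally independent, the Borel--Cantelli lemma lets us replace them by their conditional means, with an error that is almost surely $o(1)$ uniformly in $n$.

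We use induction on $t\leq T$, for $f$ depending on $z$ only through $z_t\coloneqq(w,x_{0:t},y_{1:t})$. For $t=0$, the $\bz_{k,0}$ are independent copies of $\bz^\infty_0$. Given $\bw_n$, the terms $f(\bw_n,\bz_{k,0})$ are independent, and all but the $n$-th have mean $Pf(\bw_n)$. This proves the case $t=0$.

For $t\geq1$, condition on $(\bz_{k,t-1})_{k\in[N]}$. The terms $f(\bw_n,\bz_{k,t})$ are then independent with means $g(\bw_n,\bz_{k,t-1},\eta^N_{t-1}(\bw_k))$, where
\[
g(v,z_{t-1},\eta)\coloneqq\sum_{x_t,y_t}f(v,z_t)\big[x_{t-1}^\top K_\eta(w,\theta^\star)x_t\big]\big[x_t^\top G(w,\theta^\star)y_t\big]
\]
is $L$-Lipschitz in $\eta$. Put $\bar g(v,z_{t-1})\coloneqq g(v,z_{t-1},\eta^\infty_{t-1}(w,\theta^\star))$. The definition of $\bz^\infty$ gives $P\bar g=Pf$, and therefore
\[
\norm{(P_N-P)f}_N\leq o(1)+L\norm{\eta^N_{t-1}-\eta^\infty_{t-1}(\cdot,\theta^\star)}_N+\norm{(P_N-P)\bar g}_N .
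\]
Both norms on the right tend to zero by the induction hypothesis, applied to $d(v,w,\theta^\star)^\top x_{t-1}$ and to $\bar g$ respectively.
\end{proof}

\subsection{Averages in the CAL filtering algorithm}

Given $f(v,z,\theta,h)$ with $h\in[0,C]^t$, and $a:\mathbb{W}\times\Theta\to[0,C]^t$, write
\[
f[a](v,z,\theta)\coloneqq f(v,z,\theta,a(w,\theta)),
\]
where $w$ is the covariate in $z$. When $t=0$ there is nothing to substitute.

\begin{lemma}\label{lem:plugin}
Let $f$ and $a$ be regular. Let $a^N:\mathbb{W}\times\Theta\to[0,C]^t$ be random functions with $\norm{a^N-a}_N\to0$ almost surely. Then $\norm{P_Nf[a^N]-Pf[a]}_N\to0$ almost surely.
\end{lemma}

\begin{proof}
Assume $|f|\leq1$. For $\delta>0$ define, with the supremum over $(\theta,\theta',h)$,
\[
\omega_\delta(v,z)\coloneqq\sup\big\{|f(v,z,\theta,h)-f[a](v,z,\theta')|:\ |\theta-\theta'|<\delta,\ |h-a(w,\theta)|<\delta\big\}\leq2 .
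\]
This is measurable, because the supremum can be restricted to a countable dense set. By uniform continuity on compact sets, $\omega_\delta\to0$ pointwise as $\delta\to0$.

Choose a finite set $\Theta_\delta\subset\Theta$ such that each $\theta$ has some $\theta'\in\Theta_\delta$ with $|\theta-\theta'|<\delta$. For each $\theta$, the fraction of indices $k$ with $|a^N(\bw_k,\theta)-a(\bw_k,\theta)|\geq\delta$ is at most $\norm{a^N-a}_N/\delta$. Hence, for every $v$,
\begin{align*}
|P_Nf[a^N](v,\theta)-P_Nf[a](v,\theta')|&\leq P_N\omega_\delta(v)+\tfrac2\delta\norm{a^N-a}_N,\\
|Pf[a](v,\theta)-Pf[a](v,\theta')|&\leq P\omega_\delta(v).
\end{align*}
Taking the supremum over $\theta$ and averaging over $v=\bw_1,\dots,\bw_N$ gives
\[
\norm{P_Nf[a^N]-Pf[a]}_N\leq\norm{P_N\omega_\delta}_N+\norm{P\omega_\delta}_N+\tfrac2\delta\norm{a^N-a}_N+\sum_{\theta'\in\Theta_\delta}\norm{(P_N-P)f[a](\cdot,\theta')}_N .
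\]
By Lemma \ref{lem:LLN} and the strong law for $(\bw_n)$, the right side converges almost surely to $2\int P\omega_\delta\,d\Gamma$. Let $\delta\to0$ along a sequence and use dominated convergence.
\end{proof}

\subsection{Strong consistency}

\paragraph{Contrast function.} Say that $\theta$ \emph{matches up to time $t$} if $q^\infty_\theta(y_{1:t}|w)=q^\infty_{\theta^\star}(y_{1:t}|w)$ for all $y_{1:t}$ and $\Gamma$-almost every $w$. Every $\theta$ matches up to time $0$.

\begin{lemma}\label{lem:tower}
If $\theta$ matches up to time $t<T$, then $\bar\eta_s(\cdot,\theta)=\eta^\infty_s(\cdot,\theta)$ for $0\leq s\leq t$.
\end{lemma}

\begin{proof}
Suppose the equality holds at all times before $s\leq t$. Given $\bw^\infty=w$, the filter $F_s$ in \eqref{eq:limitfield} is then the conditional mean of $x_s$ given $y_{1:s}$ under $q^\infty_\theta(\cdot|w)$. For almost every $w$, the path $\by^\infty_{1:s}$ is distributed according to this same law. So the filter averages to the unconditional mean $\lambda_s(w,\theta)$, and \eqref{eq:limitfield} becomes the definition of $\eta^\infty_s$.
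\end{proof}

In particular $\bar q_{\theta^\star}=q^\infty_{\theta^\star}$, so $\bmu^\infty_t(\bw^\infty,\theta^\star)$ is the true conditional law of $\by^\infty_t$ given $(\bw^\infty,\by^\infty_{1:t-1})$. The chain rule for the Kullback--Leibler divergence now gives
\begin{equation}\label{eq:contrast}
\mathcal{C}_T(\theta,\theta^\star)=J(\theta)-J(\theta^\star),\qquad J(\theta)\coloneqq\E\log\bar q_\theta(\by^\infty|\bw^\infty)\in[-\infty,0].
\end{equation}
Here $-J(\theta^\star)$ is a conditional entropy on a finite set, hence finite.

\paragraph{Convergence of the estimator.} The three lemmas now give the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t=0,\dots,T-1$ in turn, apply Lemma \ref{lem:plugin} with $f=d^\top F_t$, $a^N=\widetilde\eta^N_{0:t-1}$ and $a=\bar\eta_{0:t-1}$. By \eqref{eq:field} and \eqref{eq:limitfield}, the conclusion is $\norm{\widetilde\eta^N_t-\bar\eta_t}_N\to0$, which supplies the hypothesis for the next $t$. Thus $\norm{\widetilde\eta^N-\bar\eta}_N\to0$ almost surely.

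For $\epsilon\in(0,1]$, apply the lemma once more, to the regular function $f_\epsilon\coloneqq\log(q_{\theta,h}(y|w)\vee\epsilon)$. Put $J^N_\epsilon\coloneqq P_Nf_\epsilon[\widetilde\eta^N]$ and $J_\epsilon\coloneqq Pf_\epsilon[\bar\eta]$. Neither depends on $v$, the function $J_\epsilon$ is continuous, and
\begin{equation}\label{eq:uniform}
\sup_{\theta\in\Theta}|J^N_\epsilon(\theta)-J_\epsilon(\theta)|\to0\qquad\text{almost surely}.
\end{equation}
Let $r_\epsilon\coloneqq0\vee\log(\epsilon/m^{2T+1})\leq(2T+1)|\log m|$. By \eqref{eq:loglik}, the choice of $\hat\theta_N$, and \eqref{eq:lower},
\begin{equation}\label{eq:sandwich}
J^N_\epsilon(\hat\theta_N)\geq\frac{\ell^N_{1:T}(\hat\theta_N)}N\geq\frac{\ell^N_{1:T}(\theta^\star)}N\geq J^N_\epsilon(\theta^\star)-\frac1N\sum_{k\in[N]}r_\epsilon(\bw_k).
\end{equation}
Fix an outcome at which \eqref{eq:uniform}, \eqref{eq:sandwich} and the strong law for $r_\epsilon(\bw_k)$ hold for all $\epsilon\in\{1,1/2,1/3,\dots\}$. Every limit point $\theta$ of $(\hat\theta_N)$ then satisfies
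\[
J_\epsilon(\theta)\geq J_\epsilon(\theta^\star)-\int r_\epsilon\,d\Gamma .
\]
As $\epsilon\downarrow0$, we have $J_\epsilon\downarrow J$ by monotone convergence and $\int r_\epsilon\,d\Gamma\to0$ by dominated convergence. So $\mathcal{C}_T(\theta,\theta^\star)\geq0$ by \eqref{eq:contrast}. Since $\mathcal{C}_T\leq0$ everywhere, $\theta\in\Theta^\star$. All limit points lie in $\Theta^\star$ and $\Theta$ is compact, so $\operatorname{dist}(\hat\theta_N,\Theta^\star)\to0$.
\end{proof}

\subsection{Identifiability}

In Section C.3 of RWJFW the role of $\bar\eta_t$ is played by
\[
\check\eta_t(v,\theta)\coloneqq\int d(v,w,\theta)^\top\check\pi_t(w,\theta)\,\Gamma(dw),\qquad\check\pi_0\coloneqq p_0 .
\]
To obtain $\check\pi_t(w,\theta)$, one applies the prediction and correction in \eqref{eq:alg} to $\check\pi_{t-1}(w,\theta)$, with interaction $\check\eta_{t-1}(w,\theta)$ and observation $y_t$. One then averages over the one-time marginal $q^\infty_{\theta^\star}(y_t|w)$.

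\begin{proposition}\label{prop:ident}
$\Theta^\star$ is the set of parameters that match up to time $T$. The same holds if the contrast is defined with $\check\eta$ in place of $\bar\eta$.
\end{proposition}

\begin{proof}
By \eqref{eq:contrast}, $-\mathcal{C}_T(\theta,\theta^\star)$ is the $\Gamma$-average of the Kullback--Leibler divergence between the laws of $y_{1:T}$ under $q^\infty_{\theta^\star}(\cdot|w)$ and $\bar q_\theta(\cdot|w)$, and it vanishes at $\theta^\star$. So $\theta\in\Theta^\star$ exactly when these laws agree for almost every $w$.

If $\theta$ matches up to time $T$, Lemma \ref{lem:tower} gives $\bar q_\theta=q^\infty_\theta$, and the laws agree. Otherwise let $t\geq1$ be the first time at which matching fails. Lemma \ref{lem:tower} at time $t-1$ gives $\bar q_\theta(y_{1:t}|w)=q^\infty_\theta(y_{1:t}|w)$, so the laws differ on a set of positive $\Gamma$-measure.

This argument, including \eqref{eq:contrast}, uses $\bar\eta$ only through Lemma \ref{lem:tower}. It remains to check that lemma for $\check\eta$. Let $\theta$ match up to time $t$, and suppose $\check\pi_{s-1}=\lambda_{s-1}$ almost everywhere for some $s\in[t]$. Then $\check\eta_{s-1}=\eta^\infty_{s-1}$, so the prediction step returns $\lambda_s$. By matching, the correction is averaged over its own predictive law $G^\top\lambda_s$, which again returns $\lambda_s$. By induction $\check\pi_s=\lambda_s$ almost everywhere, and hence $\check\eta_s=\eta^\infty_s$, for all $s\leq t$.
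\end{proof}

\section{Counterexamples without Assumption \ref{a:implicit}}\label{app:counter}

In both examples $T=1$, $M=2$, $C=1$, $p_0=(1/2,1/2)^\top$, and $G$ reports the state exactly. Both rows of $K_\eta(w,\theta)$ equal $(1-\kappa,\kappa)$, with $\kappa$ specified below, so the CAL is a Bernoulli likelihood. Each example satisfies Assumptions \ref{a:cont}--\ref{a:lip} and one part of Assumption \ref{a:implicit}.

\paragraph{Without part (a).} Let $\mathbb{W}$ be a point, $\Theta=[0,1]$ and $\theta^\star=0$. Let $b:\Theta\to\Theta$ exchange $0$ and $1/\sqrt2$ and fix all other points. Take $d=(b(\theta),b(\theta))^\top$ and $\kappa=(1+\eta)/3$. Every interaction term at parameter $\theta$ equals $b(\theta)$, and $b$ is injective, so $\Theta^\star=\{0\}$.

Let $s_N$ be the observed fraction in state $2$. Then $u_N\coloneqq3s_N-1\to1/\sqrt2$ almost surely. Once $u_N\in(0,1)$, the CAL is maximized exactly where $b(\theta)=u_N$. Since $u_N$ is rational, this means $\hat\theta_N=u_N$. Hence $\hat\theta_N\to1/\sqrt2\notin\Theta^\star$.

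\paragraph{Without part (b).} Let $\Gamma$ be uniform on $\mathbb{W}=[0,1]$, $\Theta=[1,2]$, $\theta^\star=2$ and $d=(0,1)^\top$. Take
\[
\kappa=e^{-\theta/w^6}+w\,|\eta-\tfrac12|\quad\text{for }w>0,\qquad\kappa=0\quad\text{for }w=0 .
\]
This is continuous, is $1$-Lipschitz in $\eta$, and lies in $(0,1)$ for $w>0$. Since $\widetilde\eta^N_0=\bar\eta_0=1/2$, the CAL uses the probabilities $e^{-\theta/w^6}$, and $\Theta^\star=\{2\}$.

Write $u=w^{-6}$. An individual observed in state $2$ contributes $-u$ to the derivative of the log-CAL in $\theta$. One observed in state $1$ contributes $u/(e^{\theta u}-1)\leq1$. Suppose some individual with $\bw_n\leq N^{-1/5}$ is observed in state $2$. Then the derivative is at most $N-1-N^{6/5}<0$ on all of $\Theta$, so $\hat\theta_N=1$.

The true interaction $\eta^N_0$ is the initial fraction in state $2$. Given the initial states, the pairs $(\bw_n,\bx_{n,1})$ are i.i.d., and each produces such an individual with probability at least $\frac12N^{-2/5}|\eta^N_0-\frac12|$. The conditional probability that none does is therefore at most
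\[
\exp\big(-\tfrac12N^{1/10}\cdot\sqrt N\,|\eta^N_0-\tfrac12|\big),
\]
which tends to zero in probability by the central limit theorem. Hence $\mathbb{P}(\hat\theta_N=1)\to1$, although $\Theta^\star=\{2\}$.

\end{document}
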